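# EXPONENTIAL CONVEXITY AND THE LOCAL ADMISSIBILITY OF ROC AREA TESTS IN THE SHIFT MODEL

Claude

*Autonomous unpublished manuscript*

A diagnostic marker is usually judged by an area, or a weighted area, computed from its empirical receiver operating characteristic (ROC) curve. We ask whether the resulting nonrandomized one-sided tests can be improved in finite samples when disease shifts an unknown density. Weighting by pooled rank gives the linear rank statistics with scores $J(i/(N+1))$, where $J$ is nondecreasing, nonconstant and integrable. For these we find an exact criterion. If $J'$ is the two-sided Laplace transform of a positive measure, the test is admissible among all tests at every sample size, even when only the slope of the power at zero shift is compared. For every other $J$, in large samples of comparable size and at levels bounded away from 0 and 1, a permutation test of the same size has a strictly greater slope for every absolutely continuous density with an integrable derivative. The Wilcoxon–Mann–Whitney, normal scores and uncensored log-rank tests are shown to be admissible. The proof represents the rank dispersion as the negative log marginal likelihood of a random density built from Lévy processes. This also gives a finite-sample optimality property of the Hodges–Lehmann estimator among equivariant estimators.

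*AMS subject classifications.* Primary 62C15, 62G10; secondary 60G51, 62G05.

*Key words and phrases.* Admissibility, exponentially convex function, Lévy process, Mann–Whitney statistic, rank test, receiver operating characteristic (ROC), shift model.

**1. Introduction.** Suppose that a marker is measured on $m$ healthy and $n$ diseased subjects. This gives independent samples $X_1,\dots,X_m$ from $F$ and $Y_1,\dots,Y_n$ from $G$. The ROC curve $1-G(F^{-1}(1-t))$, or equivalently the ordinal dominance curve (ODC) $F(G^{-1}(t))$, shows how well the marker separates the two groups. Both curves are estimated by inserting the sample distribution functions $F_m$ and $G_n$.

In practice the curve is reduced to one number. The area under the empirical curve is the Mann–Whitney statistic [Bamber (1975)]. Weighted and partial areas are its main competitors [Wieand, Gail, James and James (1989), McClish (1989), Hilden (1991)]. Hsieh and Turnbull (1996) developed the large sample theory of the empirical curve and its area. They advocated inference from this curve on grounds of invariance and asymptotic efficiency. Such arguments leave two questions open. Could a procedure that uses the readings themselves be uniformly better at a given sample size? And does the answer depend on the weight?

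We study these questions for testing $F=G$ in the shift model

$$G(x)=F(x-\Delta),\qquad \Delta\ge 0,$$

where $F$ has an unknown density. The model may hold only after a known change of scale, such as taking logarithms. This is a severe setting for a rank statistic. The model is not invariant under monotone transformations, so invariance does not justify ranks. Moreover, the best scores can be estimated from the data with no asymptotic loss [Stein (1956), Hájek (1962), Beran (1974)]. In the limit, therefore, every fixed weight is dominated. One might expect the same to be true at all sufficiently large sample sizes.

The answer turns out to depend on an analytic property of the weight. A function on $(0,1)$ is called *exponentially convex* if it has the form $\int e^{ux}\mu(dx)$ for a positive measure $\mu$ on the real line. For nonrandomized one-sided tests we prove the following.

1. If the weight is an exponentially convex function of the pooled rank, the test is admissible among all tests, for all $m$ and $n$. The same holds for the normal scores test and the uncensored log-rank test.
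2. For any other nonnegative weight with integrable scores, there is a permutation test of the same size that is more powerful against all small shifts, for every density with an integrable derivative. Here the samples must be large and of comparable size, and the level must stay away from 0 and 1.
3. Under the same sampling conditions, among nonnegative weights of bounded variation that depend on the false positive fraction, only the constant weight escapes such an improvement.

Statements 2 and 3 are local: the range of shifts over which we obtain an improvement depends on $F$. We do not decide whether those tests can be beaten for all shifts at once.

Classical theory shows that suitable linear rank tests are locally most powerful among *rank* tests [Hájek and Šidák (1967)]. For a specified $F$, a permutation test can do better [Lehmann and Stein (1949)]. Whether one test can do better for all $F$ is a different and long-standing question. Li (1997) gives admissibility results for several standard rank tests in a nonparametric two-sample problem. Admissibility against a large class of alternatives does not pass to a subclass, and we know of no earlier result for shifts. Eplett (1981) shows that linear rank tests are inadmissible in the asymptotic sense of Bahadur efficiency.

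Our main tool is a random density whose logarithm has independent increments. Gaussian priors for log densities go back to Leonard (1978). The Brownian case of our moment formula is familiar from the replica theory of random interfaces [see Kardar (1987)]. Mai and Scherer (2009) use a similar correspondence between Lévy processes and moment sequences, for survival functions instead of densities.

Section 2 states the criterion. Section 3 proves its sufficiency, verifies it for the classical scores and treats estimation of the shift. Section 4 proves its necessity. Section 5 deals with weights that depend on the false positive fraction.

**2. The empirical ODC curve and linear rank tests.** Put $N=m+n$ and $Z=(X_1,\dots,X_m,Y_1,\dots,Y_n)$. Let $s_i=1$ if the order statistic $Z_{(i)}$ is a $Y$, and $s_i=0$ otherwise. The *label vector* $s$ and the empirical ODC curve determine each other.

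Let $a_1\le\dots\le a_N$ be scores. We always center them so that $\sum a_i=0$, which affects only the critical value. Summation by parts gives

$$T=\sum_{i=1}^N a_is_i=\frac{mn}{N}\sum_{k=1}^{N-1}(a_{k+1}-a_k)\big[F_m(Z_{(k)})-G_n(Z_{(k)})\big].\tag{1}$$

Thus $T$ is a weighted area between the empirical ODC curve and the diagonal. If $a_i=J(i/(N+1))$ before centering, the weight is $dJ$.

Let $\mathcal F$ be the class of distributions having an absolutely continuous density $f$ with $\int|f'|<\infty$. It contains every distribution with finite Fisher information for location. Write $P_f(z)=\prod_i f(z_i)$, and let $d=(0,\dots,0,1,\dots,1)$ mark the $Y$ coordinates of $Z$. A test $\psi$ is a measurable function with values in $[0,1]$. Its power is

$$\beta_\psi(F,\Delta)=\int\psi(z)P_f(z-\Delta d)\,dz.$$

For $F\in\mathcal F$ the power is differentiable at $\Delta=0$, with slope

$$\beta'_\psi(F)=-\int\psi(z)\;d\cdot\nabla P_f(z)\,dz.\tag{2}$$

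If $\psi$ is written as a function of the label vector and the order statistics, this becomes

$$\beta'_\psi(F)=-m!\,n!\int_{z_1<\dots<z_N}\sum_s\psi(s,z)\;s\cdot\nabla P_f(z)\,dz.\tag{3}$$

We call a test $\varphi$ *locally admissible* if the conditions

$$\beta_\psi(F,0)\le\beta_\varphi(F,0),\qquad \beta_\psi(F,\Delta)\ge\beta_\varphi(F,\Delta)-o(\Delta)\quad\text{as }\Delta\downarrow0,\tag{4}$$

imposed for each $F\in\mathcal F$, force $\psi=\varphi$ Lebesgue almost everywhere. A locally admissible test is admissible in the ordinary sense in the shift model over $\mathcal F$. It is also admissible in every larger model of absolutely continuous distributions.

We call $\varphi$ *locally dominated* if there is a test $\psi$ with two properties. It has the same rejection probability as $\varphi$ whenever $F=G$ is continuous, and

$$\beta'_\psi(F)>\beta'_\varphi(F)\qquad\text{for every }F\in\mathcal F.$$

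For each $F\in\mathcal F$, such a $\psi$ is strictly more powerful than $\varphi$ on some interval $0<\Delta<\Delta_0(F)$.

Our large sample statements refer to sequences of tests satisfying the following condition.

(A) $N\to\infty$, $n/N\to\lambda\in(0,1)$, and the sizes of the tests stay bounded away from 0 and 1.

THEOREM 2.1. *Let $J$ be nondecreasing, nonconstant and integrable on $(0,1)$. Let $T$ have scores $J(i/(N+1))$, and let $\varphi=1(T\ge c)$.*

(i) *If $J$ has an exponentially convex derivative, then $\varphi$ is locally admissible for all $m$, $n$ and $c$.*

(ii) *Otherwise, under* (A), *$\varphi$ is locally dominated for all sufficiently large $N$.*

PROOF. If $J'(u)=\int e^{ux}\mu(dx)$, then

$$a_{k+1}-a_k=\int e^{kx/(N+1)}\Big[\int_0^{1/(N+1)}e^{yx}\,dy\Big]\mu(dx).$$

This is condition (5) below, so (i) follows from Theorem 3.2.

The step functions $J(\lceil Nu\rceil/(N+1))$ converge to $J(u)$ at continuity points. They are bounded in absolute value by $|J(u/2)|+|J((1+u)/2)|$. Hence they converge in $L_1$, and (ii) follows from Theorem 4.3. □

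A nonzero exponentially convex function is positive, analytic and log-convex. Part (ii) therefore covers the median test, the truncated Wilcoxon scores $\min(u,u_0)$ with $0<u_0<1$, and the powers $u^p$ with $p>1$.

**3. Exponentially convex weights.** In this section $m$ and $n$ are fixed. The condition we need on the scores is that, for some nonzero positive measure $\mu$ on the real line,

$$a_{k+1}-a_k=\int e^{kx}\mu(dx),\qquad k=1,\dots,N-1.\tag{5}$$

3.1. *A random density.* Put $K_k=a_1+\dots+a_k$, so that $K_0=K_N=0$ and $K_k\le0$. The dispersion function of Jaeckel (1972) is

$$D(z)=\sum_{i=1}^N a_iz_{(i)}=-\int_{-\infty}^{\infty}K_{k(x)}\,dx,\qquad k(x)=\#\{i:z_i\le x\}.\tag{6}$$

It is nonnegative and positively homogeneous. It is unchanged when a constant is added to every coordinate. Away from ties, $d\cdot\nabla D=T$.

THEOREM 3.1. *Assume* (5). *For each $\varepsilon>0$ there is a random probability density $f$ on the real line such that*

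$$E\prod_{i=1}^N f(z_i)=q_\varepsilon(z):=C_\varepsilon\exp\Big\{-D(z)-\varepsilon\sum_{i=1}^N|z_i|\Big\}\qquad\text{for all }z\in\mathbb R^N,$$

*where $C_\varepsilon$ is the normalizing constant.*

PROOF. The mean of an integrable random vector lies in the convex hull of its range. Applying this to the normalized measure $e^x\mu(dx)$, we may assume that $\mu$ in (5) has finite support.

Let $L_-$ be the sum of a linear drift, a Brownian motion with variance parameter $\mu\{0\}$, and an independent compound Poisson process with jump measure

$$\Pi(dx)=\frac{\mu(dx)}{e^x-2+e^{-x}},\qquad x\ne0.$$

Then $Ee^{kL_-(t)}=e^{t\chi(k)}$, where

$$\chi(k)=bk+\tfrac12\mu\{0\}k^2+\int(e^{kx}-1)\,\Pi(dx)$$

and $b$ is the drift. For $1\le k\le N-1$,

$$\chi(k+1)-2\chi(k)+\chi(k-1)=\int e^{kx}\mu(dx)=K_{k+1}-2K_k+K_{k-1}.$$

Choose $b$ so that $\chi(1)=K_1$. Then $\chi(k)=K_k$ for $0\le k\le N$.

The reversed sequence $K_{N-k}$ has second differences $\int e^{-kx}e^{Nx}\mu(dx)$. The same construction thus gives an independent process $L_+$ with $Ee^{kL_+(t)}=e^{tK_{N-k}}$ for $0\le k\le N$.

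Set $L(x)=L_+(x)$ for $x\ge0$ and $L(x)=L_-(-x)$ for $x<0$. In the sum $\sum_iL(z_i)$, an increment of $L_-$ located at $x<0$ is counted $k(x)$ times. An increment of $L_+$ located at $x>0$ is counted $N-k(x)$ times. By independence of the increments and (6),

$$E\exp\sum_iL(z_i)=\exp\int_{-\infty}^\infty K_{k(x)}\,dx=e^{-D(z)}.$$

Let $h(x)=\exp\{L(x)-\varepsilon|x|\}$. Then

$$E\Big(\int h\Big)^N=\int\exp\Big\{-D(z)-\varepsilon\sum|z_i|\Big\}dz=C_\varepsilon^{-1}<\infty.$$

Take $f=h/\int h$, and reweight the probability measure by the factor $C_\varepsilon(\int h)^N$. □

For the Wilcoxon scores $a_i=i-(N+1)/2$ we have $D(z)=\frac12\sum_{i<j}|z_i-z_j|$. In this case $h(x)=\exp\{W(x)-(N/2+\varepsilon)|x|\}$, with $W$ a two-sided standard Brownian motion.

3.2. *Admissibility of the tests.* The rank test is locally most powerful against shifts of the single density $q_\varepsilon$. This is the idea of the next proof.

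THEOREM 3.2. *Under* (5), *the test $\varphi=1(T\ge c)$ is locally admissible for every $c$. It is enough to impose* (4) *for those $F$ that are convolutions with a nondegenerate normal distribution.*

PROOF. Let $\psi$ satisfy (4), and put $\delta=\psi-\varphi$. Letting $\Delta\downarrow0$ in (4) shows that the two sizes are equal. Comparing slopes by (2), we obtain

$$\int\delta P_f=0,\qquad -\int\delta\;d\cdot\nabla P_f\ge0.\tag{7}$$

Apply (7) to the convolution of the random density of Theorem 3.1 with $N(0,\sigma^2)$, and take expectations. Fubini's theorem applies because the derivative of such a convolution has $L_1$ norm at most $1/\sigma$. Thus (7) holds with $P_f$ replaced by the convolution of $q_\varepsilon$ with $N(0,\sigma^2I)$. The function $q_\varepsilon$ is Lipschitz, and both it and its gradient are integrable. Letting $\sigma\to0$ therefore gives (7) for $q_\varepsilon$ itself.

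The statistic $T$ takes finitely many values. Choose $c'$, different from all of them, such that $\varphi=1(T>c')$. Since

$$-d\cdot\nabla\log q_\varepsilon=T+\varepsilon\sum_i d_i\operatorname{sgn}z_i\qquad\text{a.e.},$$

the two relations in (7) yield

$$\int\delta(z)\Big[T(z)-c'+\varepsilon\sum_i d_i\operatorname{sgn}z_i\Big]q_\varepsilon(z)\,dz\ge0.$$

Take $\varepsilon$ so small that the bracket has the sign of $T-c'$. Where the bracket is positive, $\varphi=1$ and so $\delta\le0$. Where it is negative, $\delta\ge0$. As $q_\varepsilon>0$, it follows that $\delta=0$ a.e. □

There is no conflict with asymptotic adaptation, because the random density depends on $N$. At each sample size, an adaptive test whose size does not exceed that of $\varphi$ must lose to $\varphi$ at some smooth density, unless the two tests coincide.

REMARK (Other designs). The proof uses nothing about the vector $d$. It thus applies to the test based on $\sum d_ia_{R_i}$ in the regression model $Z_i=\Delta d_i+\text{error}$, where $R_i$ is the rank of $Z_i$.

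It also applies to signed rank tests for the center of a symmetric density, with uncentered positive scores satisfying (5). In that case take $h(x)=e^{L(|x|)}$, where $Ee^{kL(t)}=\exp\{-t\sum_{i>N-k}a_i\}$. The marginal density is proportional to $\exp\{-\sum a_i|z|_{(i)}\}$, and its score for location is the signed rank statistic.

3.3. *The classical scores.* Locally most powerful rank tests use the expected scores $EJ(U_{(i)})$, where the $U_{(i)}$ are the order statistics of $N$ uniform variables. To cover these as well, we use the stronger condition

$$J'(u)=A+\int_{[0,\infty)}\frac{\nu_1(dt)}{u+t}+\int_{[0,\infty)}\frac{\nu_2(dt)}{1-u+t},\tag{8}$$

where $A\ge0$ and $\nu_1,\nu_2$ are positive measures. The Wilcoxon function $J(u)=u$ and the log-rank function $J(u)=-\log(1-u)$ plainly satisfy (8). The next lemma treats the function that belongs to the binormal model with equal variances.

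LEMMA 3.3. *The standard normal quantile function $J=\Phi^{-1}$ satisfies* (8).

PROOF. For complex $z$ write

$$1-\Phi(z)=(2\pi)^{-1/2}e^{-z^2/2}R(z),\qquad R(z)=\int_0^\infty e^{-zt-t^2/2}\,dt.\tag{9}$$

Integration by parts gives $zR(z)\to1$ as $z\to\infty$, uniformly in $\operatorname{Re}z\ge0$.

We first continue $J$ to the simply connected domain $\Sigma=\mathbb C\setminus((-\infty,0]\cup[1,\infty))$. Since $\Phi'$ has no zeros, continuation can fail at $u$ only if $\Phi(z)\to u$ along a path going to infinity. On the imaginary axis $|\Phi|\to\infty$, so such a path eventually stays in one half-plane. By symmetry we may take it to be $\operatorname{Re}z>0$. If $u\ne1$, taking a continuous logarithm in (9) shows that $z^2/2+\log z$ converges along the path. This is impossible. So only $u=0$ and $u=1$ can obstruct continuation, and $J$ is analytic on $\Sigma$.

Let $V=\{\operatorname{Re}u>1/2,\ \operatorname{Im}u>0\}$. The function $\Phi$ is real on the real axis and has real part $1/2$ on the imaginary axis. Hence the connected set $J(V)$ meets neither axis. Considering points near the interval $(1/2,1)$, we see that $J(u)=z=x+iy$ has $x,y>0$ throughout $V$.

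For such $z$,

$$\operatorname{Im}R(z)=-\int_0^\infty\sin(yt)\,e^{-xt-t^2/2}\,dt<0,$$

because the exponential factor is decreasing. We may therefore take both $\arg R(z)$ and $\arg(1-u)$ in $(-\pi,0)$. By (9),

$$xy=\arg R(z)-\arg(1-u)$$

up to a constant multiple of $2\pi$. Letting $u$ approach $(1/2,1)$ shows that this multiple is zero. Thus $0<xy<\pi$. Since $J'(u)=\sqrt{2\pi}\,e^{z^2/2}$, we obtain $\operatorname{Im}J'>0$ on $V$.

Now $J'(1-u)=J'(u)$, so $J'$ is an analytic function $\gamma$ of $\zeta=u(1-u)\in\mathbb C\setminus(-\infty,0]$. For $\zeta>0$ the value $J(u)$ is real or purely imaginary, so $\gamma(\zeta)>0$. The quadrant $V$ corresponds to the lower half-plane, so $\operatorname{Im}\zeta\cdot\operatorname{Im}\gamma(\zeta)\le0$. An analytic function with these two properties is a Stieltjes function [Schilling, Song and Vondraček (2012), Corollary 7.4]. That is,

$$\gamma(\zeta)=A+\int_{[0,\infty)}\frac{\nu(dr)}{\zeta+r},\qquad A\ge0,\quad\nu\ge0.$$

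Finally, put $r=t+t^2$ and use

$$\frac{1+2t}{u(1-u)+t+t^2}=\frac1{u+t}+\frac1{1-u+t}.\qquad\square$$

COROLLARY 3.4. *If $J$ is nonconstant, integrable and satisfies* (8), *then both $J(i/(N+1))$ and $EJ(U_{(i)})$ satisfy* (5). *In particular, the nonrandomized one-sided Wilcoxon–Mann–Whitney, normal scores, van der Waerden and Savage (uncensored log-rank) tests are admissible in the shift model, for all sample sizes and critical values.*

PROOF. Since $(u+t)^{-1}=\int_0^\infty e^{-(u+t)x}dx$, the function (8) is exponentially convex. This settles the first set of scores, as in the proof of Theorem 2.1.

For the second set,

$$a_{k+1}-a_k=\binom Nk\int_0^1J'(u)\,u^k(1-u)^{N-k}\,du.$$

A constant $J'$ gives a constant sequence. The function $1/u$ gives $1/k=\int_0^\infty e^{-kx}dx$. For $t>0$, the two Euler integrals for ${}_2F_1(1,k+1;N+2;-1/t)$ give

$$\binom Nk\int_0^1\frac{u^k(1-u)^{N-k}}{u+t}\,du=\int_0^1\Big(\frac t{t+v}\Big)^k\frac{(1-v)^N}{t+v}\,dv.$$

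Each of these sequences has the form (5). That form is preserved under mixing and under the replacement of $k$ by $N-k$. Now apply Theorem 3.2. □

The family of Harrington and Fleming (1982) has $J'(u)\propto(1-u)^{\rho-1}$ with $\rho\ge0$. This satisfies (8) for $\rho\le1$ and is strictly log-concave for $\rho>1$. The Wilcoxon test, $\rho=1$, thus lies exactly on the boundary drawn by Theorem 2.1.

3.4. *Estimation of the shift.* Consider the linear model $Z=\mathbf X\theta+\text{error}$, with i.i.d. errors from $F$. Here $\mathbf X$ is an $N\times p$ matrix, and $(\mathbf 1,\mathbf X)$ has rank $p+1<N$. An estimator is *equivariant* if $\tilde\theta(z+\mathbf Xb+y\mathbf 1)=\tilde\theta(z)+b$ for all $b\in\mathbb R^p$ and $y\in\mathbb R$.

Let $\hat\theta$ be a measurable equivariant minimizer of $D(Z-\mathbf Xb)$. This is Jaeckel's estimator. For two samples and Wilcoxon scores it is a median of the differences $Y_j-X_i$, the estimator of Hodges and Lehmann (1963).

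THEOREM 3.5. *Assume* (5). *Suppose that $\tilde\theta$ is equivariant and that*

$$P_F(|\tilde\theta-\theta|\le r)\ge P_F(|\hat\theta-\theta|\le r)\qquad\text{for all }r>0\text{ and }F\in\mathcal F.$$

*Then $\tilde\theta$ also minimizes $D(Z-\mathbf Xb)$ almost everywhere. In particular $\tilde\theta=\hat\theta$ a.e. when the minimizer is unique, as it is for the Hodges–Lehmann estimator with $mn$ odd.*

PROOF. Take $\theta=0$. As in Theorem 3.2, the assumed inequality passes to the density $q_\varepsilon$. Both events are invariant under $z\mapsto z+y\mathbf 1$. The factor

$$\frac{N\varepsilon}2\int\exp\Big\{-\varepsilon\sum_i|z_i+y|\Big\}dy$$

is at most 1 and tends to 1 as $\varepsilon\to0$. Hence the inequality also holds for the measure $e^{-D(z)}dz$ on the hyperplane $\sum z_i=0$. This measure is finite, because $D$ is positive at every nonzero point of the hyperplane.

Modulo $\mathbf 1$, write $z=e+\mathbf Xb$ with $e$ orthogonal to the columns of $(\mathbf 1,\mathbf X)$. By equivariance, the measure of $\{|\tilde\theta|\le r\}$ is a fixed multiple of

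$$\int\int_{|b|\le r}\exp\{-D(e-\mathbf X\tilde\theta(e)+\mathbf Xb)\}\,db\,de.$$

Divide by the volume of the ball and let $r\to0$. The integrable function $\exp\{-\min_bD(e-\mathbf Xb)\}$ justifies dominated convergence. Doing the same for $\hat\theta$, we obtain

$$\int e^{-D(e-\mathbf X\tilde\theta(e))}\,de\ge\int e^{-\min_bD(e-\mathbf Xb)}\,de.$$

The first integrand never exceeds the second, so they are equal a.e. □

**4. Weights that are not exponentially convex.** We now prove the converse. When the criterion fails, there is a linear combination of values of $P_f$ that is nonnegative for every $f$, although its positive terms have the larger average dispersion. We turn this combination into a better test.

4.1. *Two lemmas.* The first lemma is a form of the Lévy–Khintchine theorem. We derive it from the Bernstein–Widder theorem [Akhiezer (1965), Theorem 5.5.4]. That theorem concerns a continuous function $g$ on an open interval. It states that if every matrix $(g(u_i+u_j))$, with all $2u_i$ in the interval, is positive semidefinite, then $g$ is the two-sided Laplace transform of a positive measure.

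LEMMA 4.1. *Let $K$ be continuous on $(0,1)$. Suppose that*

$$\sum_{i,j}b_ib_jK(u_i+u_j)\ge0\qquad\text{whenever }u_i\in(0,\tfrac12)\text{ and }\sum_ib_i=0.$$

*Then $K$ is twice differentiable and $K''$ is exponentially convex.*

PROOF. Let $\pi_h$ be a smooth even probability density supported in $[-h,h]$, and put $g_h=(K*\pi_h)''$. The hypothesis passes to $K*\pi_h$ for $u_i\in(h/2,(1-h)/2)$. Applying it to difference quotients shows that $(g_h(u_i+u_j))$ is positive semidefinite. Hence $g_h(u)=\int e^{ux}\mu_h(dx)$ on $(h,1-h)$.

In particular $g_h$ is convex. For fixed $u$ and small fixed $\eta$, this gives

$$0\le g_h(u)\le(g_h*\pi_\eta)(u)=(K*\pi_h*\pi_\eta'')(u).$$

So the $g_h$ are locally bounded as $h\to0$. Along a subsequence, $\mu_h$ converges vaguely to a measure $\mu$. The bounds at points on either side of $u$ control the tails, and so $g_h(u)\to\int e^{ux}\mu(dx)$. This smooth limit equals $K''$ in the sense of distributions, and hence in the ordinary sense. □

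The second lemma is systematic sampling [Madow (1949)].

LEMMA 4.2. *Let $p\in[0,1]^N$ with $\sum p_i=n$. There is a random label vector $s$ with $Es=p$ such that $|\sum_{i\le k}(s_i-p_i)|\le1$ for all $k$. Consequently $|a\cdot s-a\cdot p|\le a_N-a_1$.*

PROOF. Let $U$ be uniform on $(0,1)$, and define $s$ by $s_1+\dots+s_k=\lfloor p_1+\dots+p_k+U\rfloor$. The last assertion follows by summation by parts. □

4.2. *Construction of a better test.*

THEOREM 4.3. *Let $J$ be nondecreasing, nonconstant and integrable, and suppose that it does not have an exponentially convex derivative. For each $N$, let the scores be nondecreasing, with $a_{\lceil Nu\rceil}\to J(u)$ in $L_1(0,1)$ before centering. Under* (A), *the test $\varphi=1(T\ge c)$ is locally dominated by a permutation test for all sufficiently large $N$.*

PROOF. Center $J$ and the scores, and put $K(u)=\int_0^uJ$. Then $K<0$ on $(0,1)$. Convergence in $L_1$ gives

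$$\max_k|K_k/N-K(k/N)|\to0,\qquad \sum|a_i|=O(N),\qquad \max|a_i|=o(N).$$

Under the null hypothesis $T$ has mean 0 and variance $o(N^2)$. By (A), therefore, $c=o(N)$. Below, $N$ is large, and $\eta$, $\sigma$, $c_1$ and the $C_j$ denote positive constants that depend neither on $N$ nor on $\varepsilon$.

*Step* 1. *Two families of configurations.* A monotone function that agrees a.e. with a continuous function agrees with it everywhere. So $K$ does not have an exponentially convex second derivative. By Lemma 4.1 there are $0<u_1<\dots<u_r<1/2$ and real $b_1,\dots,b_r$ such that

$$\sum_ib_i=0,\qquad\sum_{i,j}b_ib_jK(u_i+u_j)<0.\tag{10}$$

Rescale the $b_i$ so that the positive products $b_ib_j$ sum to 1. The negative products then sum to $-1$.

Fix $u^*\in(2u_r,1)$, and put $k_i=\lfloor Nu_i\rfloor$ and $l=\lfloor Nu^*\rfloor$. Define random integers $\kappa^+$ and $\kappa^-$ as follows. Choose the pair $(i,j)$ with probability $\max(\pm b_ib_j,0)$, and set $\kappa^\pm=k_i+k_j$.

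For small $\varepsilon>0$ and $k\le l$, let $x^k\in\mathbb R^N$ consist of $k$ coordinates equal to 0, then $l-k$ equal to $\varepsilon$, and then $N-l$ equal to 1. By (6),

$$D(x^k)=-\varepsilon K_k-(1-\varepsilon)K_l=|K_l|\,\{1+\varepsilon(K_k/K_l-1)\}.$$

Put $B^\pm=\log\{D(x^{\kappa^\pm})/|K_l|\}$. The ratios $K_k/K_l$ are bounded. By (10), $\sum b_ib_jK_{k_i+k_j}/K_l$ has a positive limit. Hence, for all $\varepsilon$ below a fixed constant,

$$|B^\pm|\le C_1\varepsilon,\qquad EB^+-EB^-\ge3\eta\varepsilon.\tag{11}$$

*Step* 2. *A coupling.* A random change of scale converts the inequality between means in (11) into a pointwise one. Let $S$ be independent of $\kappa^\pm$, with density $\omega(x)=(N/2)e^{-N|x|}$ and distribution function $\Omega$. For $|b|\le1/N$,

$$|\Omega(x-b)-\Omega(x)+b\,\omega(x)|\le Nb^2\omega(x).$$

If $N\varepsilon$ is small, (11) therefore gives, for all $x$,

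$$P(S+B^+\le x)-P(S+B^-+2\eta\varepsilon\le x)\le\omega(x)\,(-\eta\varepsilon+C_2N\varepsilon^2)\le0.$$

Fix such an $\varepsilon=\varepsilon(N)$. The quantiles of $S+B^+$ and $S+B^-$ are within $C_1\varepsilon$ of those of $S$. Couple the two sums through their quantile functions, and then draw each pair $(S,\kappa^\pm)$ from its conditional law given its sum. This yields pairs $(S^\pm,\kappa^\pm)$, each distributed as $(S,\kappa^\pm)$, for which

$$2\eta\varepsilon\le(S^++B^+)-(S^-+B^-)\le2C_1\varepsilon.$$

Put $t^\pm=e^{S^\pm}$. Then $|\log(t^+/t^-)|\le4C_1\varepsilon$, and

$$t^+D(x^{\kappa^+})-t^-D(x^{\kappa^-})\ge\eta\varepsilon|K_l|\,t^+.$$

Let $\xi^+$ and $\xi^-$ be uniform on $[0,1]^N$, independent of each other and of everything else. Form $z^\pm$ from $t^\pm(x^{\kappa^\pm}+\sigma\varepsilon\xi^\pm)$ by sorting the coordinates and subtracting their mean. Sorting does not increase distances in the maximum norm. So the added noise changes $D$ by at most $\sigma\varepsilon t^\pm\sum|a_i|$.

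Take $\sigma$ to be a sufficiently small constant. Put $v=z^--z^+$ and $\rho=C_3\varepsilon t^+$. For suitable $C_3$ and $c_1$ we then have, with probability 1,

$$\sum_iv_i=0,\qquad\max_i|v_i|\le\rho,\qquad a\cdot v=D(z^-)-D(z^+)\le-c_1N\rho.\tag{12}$$

*Step* 3. *Label vectors.* Put $\lambda_0=\min(m,n)/N$. By (12), the vectors $(n/N)\mathbf 1\pm\lambda_0v/\rho$ lie in $[0,1]^N$ and have sum $n$. Conditionally on the variables defined so far, apply Lemma 4.2 to each. Call the resulting label vectors $s^{\rm acc}$ for the plus sign and $s^{\rm rej}$ for the minus sign. Then

$$a\cdot s^{\rm acc}\le-\lambda_0c_1N+o(N),\qquad a\cdot s^{\rm rej}\ge\lambda_0c_1N-o(N),$$

with nonrandom error terms. Since $c=o(N)$, the test $\varphi$ always accepts at $s^{\rm acc}$ and always rejects at $s^{\rm rej}$. The conditional mean of $\rho(s^{\rm acc}-s^{\rm rej})$ is $2\lambda_0v$.

*Step* 4. *The test.* Let $\tau$ be an independent uniform variable on $(0,1)$, and put $\zeta=(1-\tau)z^++\tau z^-$. This is an ordered vector in the hyperplane $H=\{\sum z_i=0\}$.

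The finite measure $E[\rho;\zeta\in\cdot\,]$ has a bounded density on $H$. To see this, condition on $\tau$, $S^\pm$ and $\kappa^\pm$. Condition also on $\xi^-$ if $\tau\le1/2$, and on $\xi^+$ otherwise. The remaining noise gives $\zeta$ a density bounded by a multiple of $(t^+)^{1-N}$, where the multiple may depend on $N$. Moreover $E[\rho\,(t^+)^{1-N}]$ is a multiple of $Ee^{(2-N)S}$, which is finite.

For each label vector $s$, let $\delta(s,\cdot)$ be the density on $H$ of the signed measure

$$E\big[\rho\,\{1(s^{\rm acc}=s)-1(s^{\rm rej}=s)\};\ \zeta\in\cdot\,\big].$$

Extend it to $\mathbb R^N$ by invariance under $z\mapsto z+y\mathbf 1$. We can choose versions so that $\delta$ is bounded, $\delta\ge0$ where $\varphi=0$, $\delta\le0$ where $\varphi=1$, and $\sum_s\delta(s,z)=0$ for every $z$.

Thus $\psi=\varphi+\epsilon_0\delta$ is a test when $\epsilon_0>0$ is small. If $F=G$ is continuous, all label vectors are equally likely given the order statistics. So $\psi$ is a permutation test with the same size as $\varphi$.

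*Step* 5. *The slope.* Let $F\in\mathcal F$, and put $\bar P(z)=\int P_f(z+y\mathbf 1)\,dy$. The density $f$ is bounded and uniformly continuous, and $f'$ is integrable. Hence $\bar P$ is bounded and has a bounded continuous gradient. By (3) and Step 3, the difference $\beta'_\psi(F)-\beta'_\varphi(F)$ is a positive multiple of

$$-E[v\cdot\nabla\bar P(\zeta)]=E\bar P(z^+)-E\bar P(z^-).$$

The equality follows by integrating over $\tau$.

Write $f_t(y)=\int_0^1f(y+\sigma\varepsilon tx)\,dx$. Sorting and centering do not change $\bar P$, and each $S^\pm$ is independent of its own $\kappa^\pm$. So the last expression equals $E\int Q(e^S,y)\,dy$, where

$$\begin{aligned}Q(t,y)&=\sum_{i,j}b_ib_j\,f_t(y)^{k_i+k_j}f_t(y+\varepsilon t)^{l-k_i-k_j}f_t(y+t)^{N-l}\\&=f_t(y+t)^{N-l}f_t(y+\varepsilon t)^{l-2k_r}\Big[\sum_ib_if_t(y)^{k_i}f_t(y+\varepsilon t)^{k_r-k_i}\Big]^2\ \ge\ 0.\end{aligned}$$

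It remains to show that the continuous function $Q$ is not identically zero. Choose a compact interval $I$ on which $f$ is positive and not constant. For $y\in I$ and small $t$, the three values of $f_t$ above are positive. The ratio $f_t(y)/f_t(y+\varepsilon t)$ tends to 1 uniformly on $I$ as $t\to0$.

The $k_i$ are distinct, so the zero of $\sum b_ix^{k_i}$ at $x=1$ is isolated. If $Q\equiv0$, it follows that $f_t(y)=f_t(y+\varepsilon t)$ for all $y\in I$ and all small $t$. Since $f_t\to f$ uniformly, $f$ would then be constant on $I$. This contradiction shows that $\beta'_\psi(F)>\beta'_\varphi(F)$. □

REMARK. The gain produced by this construction is very small. We use $\psi$ to locate the boundary of local admissibility and do not recommend it for data analysis.

**5. Weights depending on the false positive fraction.** Finally we consider the index

$$A_w=\int_0^1\big[1-G_n(F_m^{-1}(1-t))\big]\,w(t)\,dt.$$

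A positive constant $w$ gives the Mann–Whitney statistic, which is covered by Corollary 3.4. The indicator of an interval gives a partial area.

THEOREM 5.1. *Let $w\ge0$ have bounded variation on $(0,1)$ and not be a.e. constant. Under* (A), *the test $\varphi=1(A_w\ge c)$ is locally dominated by a randomized rank test for all sufficiently large $N$.*

PROOF. Put $v(x)=w(1-x)$, modified at countably many points so as to be right-continuous, and let $V(x)=\int_0^xv$. Then $A_w=\int V(F_m)\,dG_n$. Under the null hypothesis $A_w\to\int V$ in probability, so $c\to\int V$.

Let $e$ be a smooth function with $e(0)=e(1)=0$ and small $C^1$ norm. Apply Lemma 4.2 to

$$p_i(e)=\frac nN-\lambda(1-\lambda)N\Big[e\Big(\frac iN\Big)-e\Big(\frac{i-1}N\Big)\Big].$$

For every resulting label vector, at pooled rank $Nu$ we have $F_m=u+\lambda e(u)+o(1)$ and $G_n=u-(1-\lambda)e(u)+o(1)$, uniformly in $u$. Hence

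$$A_w-c\to\Lambda(e):=\lambda^{-1}\int_0^1\big[V(u+\lambda e(u))-V(u)\big]\,du.$$

For almost every $u$, the remainder $V(u+h)-V(u)-v(u)h$ is the integral of $|u+h-x|$ against $dv(x)$ between $u$ and $u+h$. Fubini's theorem then gives

$$\Lambda(e)=\int ve\,du+\frac\lambda2\int e^2\,dv+O(\|e\|_{C^1}^3).\tag{13}$$

We claim that some $e\in C_c^\infty(0,1)$ has $\int ve=0$ and $B:=\int e^2dv\ne0$. Suppose not. By polarization, for every $e\in C_c^\infty(0,1)$ with $\int ve=0$, the measure $e\,dv$ is a multiple of $v\,du$. Take a point $x_0$ in the support of $dv$. Take also two disjoint closed intervals that avoid $x_0$ and on each of which $\int v>0$. We can choose $e$ to equal 1 near $x_0$, to vanish on the first interval, and to satisfy $\int ve=0$ by adjusting it on the second. The multiple must then be zero. So $dv$ vanishes near $x_0$, a contradiction.

Take such an $e$, and take $e_1\in C_c^\infty(0,1)$ with $\int ve_1=1$. Put

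$$e^0=-\tfrac14\lambda\tau^2B\,e_1,\qquad e^\pm=e^0\pm\tau e.$$

By (13), $\Lambda(e^0)=-\lambda\tau^2B/4+O(\tau^3)$ and $\Lambda(e^\pm)=\lambda\tau^2B/4+O(\tau^3)$. Fix a small $\tau>0$. Then $e^0$ on the one hand, and a fair random choice between $e^+$ and $e^-$ on the other, have the same mean but give $\Lambda$ opposite signs.

To the side on which $\Lambda<0$ add $\eta u(1-u)$, with $\eta>0$ small enough to preserve the sign. For large $N$, Lemma 4.2 now gives random label vectors $s^{\rm acc}$ and $s^{\rm rej}$, at which $\varphi$ always accepts and always rejects, such that

$$E(s_i^{\rm acc}-s_i^{\rm rej})=\eta\lambda(1-\lambda)(2i-N-1)/N.$$

The rank test $\psi(s)=\varphi(s)+P(s^{\rm acc}=s)-P(s^{\rm rej}=s)$ has the same size as $\varphi$. By (3), its gain in slope is a positive multiple of

$$-\int_{\mathbb R^N}\sum_{i\ne j}\operatorname{sgn}(z_i-z_j)\,\partial_iP_f(z)\,dz=2N(N-1)\int f^2>0.\qquad\square$$
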